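# On the Minimum Key of Nonlinear Secure Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a wiretap network, the source uses a random key so that any $r$ channels reveal nothing about the message. Guang, Lu and Fu proved that a scalar linear code needs $r$ key symbols at every information rate. We study arbitrary codes with perfect security and zero error, for $r\ge2$ and an alphabet size $q$ at least the minimum cut capacity $n$. For a uniform key, we give a formula for the minimum key entropy at every feasible rate and security level. For a key of arbitrary distribution, we give a second formula when $r\le n/2$. Up to absolute constant factors, the formulas are lower bounds on every network and are attained on networks with $n$ disjoint multicast trees, including all single-sink networks. The three settings differ widely. With one sink, one message symbol, $n=r^3$ and $q\le2n$, the minimum is $\Theta(r\log r)$ bits for scalar linear codes, $\Theta(r)$ bits for a uniform key, and $\Theta(\log r)$ bits for an arbitrary key.

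**Index Terms**—Secure network coding, perfect security, nonlinear codes, key entropy, achievability.

## I. Introduction

Coding at the intermediate nodes of a network lets a source multicast at the minimum cut capacity [1], and linear codes suffice for this purpose [2].

When some channels may be wiretapped, the source must randomize the message with a key. Cai and Yeung [3] introduced this model. For minimum cut capacity $n$ and an eavesdropper on any $r$ channels, they constructed linear codes over large fields that carry $n-r$ message symbols and use $r$ key symbols. El Rouayheb *et al.* [4] related this construction to coset coding for the wiretap channel of type II [5].

Since randomness is a resource, one asks how small the key $K$ can be. The converse of Cai and Yeung gives, for an $L$-bit message and any code,
$$H(K)\ge \frac{rL}{n-r}.\tag{1}$$
Cheng and Yeung [6] treated arbitrary wiretap sets, and Cheng *et al.* [7] treated imperfect secrecy. Entropy bounds of the same kind are known in secret sharing [8]. Guang, Lu and Fu [9] considered rates below $n-r$ and proved that $r$ key symbols remain necessary, a result used later in [10]. Their converse assumes a scalar linear code. To our knowledge, (1) is still the best general bound for nonlinear codes, and it can be far below one bit while linear codes need $r$ symbols.

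In this paper we remove the linearity assumption, for $2\le r<n\le q$. Theorem 1 keeps the uniform key of [9]. It gives a lower bound on every network, which is tight up to an absolute constant when the network has $n$ disjoint multicast trees. Theorem 2 does the same for keys of arbitrary distribution when $r\le n/2$. The entropy of such a key is, within two bits, the expected number of fair coin tosses needed to generate it [11]. It can be exponentially smaller than the security level, although security remains perfect. Proposition 1 extends the upper bounds to all networks at the cost of a factor equal to the number of sinks, when $r$ is small enough and $q$ is large enough.

Several ideas come from elsewhere. The converse of Theorem 1 adapts the classical Singleton, Plotkin and Rao arguments [12], [13]; Fourier methods were applied to share sizes in [14]. The link between secret sharing and polynomial approximation is from [15], and the construction for Theorem 2 is in the spirit of Špalek's dual polynomial [16]. The exact correction of a very small error follows the idea of [17]. The converse of Theorem 2 draws on Littlestone's mistake trees [18] and Kothari's oracle identification algorithm [19]. Both directions use polynomial estimates similar to those in [20].

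## II. Main Results

Let $G=(V,E)$ be a finite directed acyclic network with source $s$, sink set $T$ and minimum cut capacity $n=\min_{t\in T}C_t$. Each channel carries one of $q$ symbols, where $q$ is a prime power. Logarithms are to base 2. Throughout, the security level $r$ and the information rate $\omega$ are integers, and
$$2\le r<n\le q,\qquad 1\le\omega\le g:=n-r,\qquad m:=q^\omega,\qquad L:=\log m .$$
In particular $m\ge n$.

**Definition 1.** The source holds a message $M$, uniform on $\{1,\dots,m\}$, and an independent key $K$ on a finite set $\mathfrak K$. In a *secure code*, each channel carries an arbitrary function of the inputs of its tail, where the input of $s$ is $(M,K)$. Every sink recovers $M$ without error, and the symbols on any $r$ channels are independent of $M$.

**Definition 2.** Let $\kappa$ be the infimum of $H(K)$ over all secure codes, and let $\kappa_u$ be the infimum over those with a uniform key. The optimal key rates are $\kappa/\log q$ and $\kappa_u/\log q$.

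The symbols $Y=(Y_1,\dots,Y_n)$ on a minimum cut determine $M$. Let $\mu_a$ be the law of $Y$ given $M=a$. Then

$(*)$ the distributions $\mu_1,\dots,\mu_m$ have disjoint supports and equal marginals on every $r$ coordinates.

A real function of a word has *degree at most $j$* if it is a sum of functions that each depend on at most $j$ coordinates. If $p$ has degree at most $r$, then its mean $\mathbb Ep$ under $\mu_a$ does not depend on $a$.

Call $G$ *routable* if it has $n$ disjoint sets of channels, each containing a path from $s$ to every sink. Single-sink networks are routable by Menger's theorem. On a routable network, any encoder satisfying $(*)$ with at most $q$ symbols gives a secure code: send $Y_i$ through the $i$th set.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Put
$$B(x,y)=x\log(1+y/x)+y\log(1+x/y).$$
This function is symmetric, increasing in each argument and homogeneous of degree one. Its second term is at most $x\log\mathrm e$, so
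$$x\log(1+y/x)\le B(x,y)\le3x\log(1+y/x)\qquad(x\le y).$$
For positive integers, $\sum_{i\le x}\binom yi\le\binom{x+y}x\le2^{B(x,y)}$.

We use two known constructions.

* **Cai–Yeung codes [3].** If $Q>\max\{|T|,\binom{|E|}r\}$ is a prime power, there is a secure code with $Q$ channel symbols, $Q^g$ messages and a uniform key on $Q^r$ values.
* **Varshamov codes [12].** For every prime power $Q$ and length $w$, there is a linear code $C\subseteq\mathbb F_Q^w$ whose random word is uniform on any $r$ or fewer coordinates, with
$$|C|\le Q\sum_{i<r}\binom{w-1}i(Q-1)^i .\tag{2}$$

If the code in (2) has at least $m$ cosets, then sending a uniform word of the $a$th coset satisfies $(*)$, with a uniform key on $|C|$ values.

### A. Uniform Key Case

**Theorem 1.** *Let $Q_0=\lceil m^{1/g}\rceil$ and*
$$\Phi=r\left(\frac Lg+\log\frac ng+\log\Big(2+\frac Lr\Big)\right).$$

1. *On every network, every secure code has $|\mathfrak K|\ge Q_0^r$. If $Q_0$ is a prime power greater than $\max\{|T|,\binom{|E|}r\}$, then $\kappa_u=r\log Q_0$.*
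2. *On every network $\kappa_u\gtrsim\Phi$, and on every routable network $\kappa_u\lesssim\Phi$.*

*Proof:* We begin with achievability. For part 1, use the Cai–Yeung code with $Q=Q_0\le q$ and keep $m$ of its messages.

For part 2, put
$$u=\min\{g,\,r+\lceil L\rceil\},\qquad b=\lceil (L+B(r,u))/u\rceil,\qquad Q=2^b .$$
By (2), there is a code of length $r+u\le n$ with $|C|\le Q^r2^{B(r,u)}$. It has at least $Q^u2^{-B(r,u)}\ge m$ cosets, and its key has at most $rb+B(r,u)$ bits. Moreover,
$$b\le3+\frac Lu+\log\Big(1+\frac ru\Big)\lesssim1+\frac Lg+\log\frac ng,\qquad B(r,u)\lesssim r\log\Big(2+\frac Lr\Big).$$
This settles the case $Q\le q$. If $Q>q$, use the cosets of an $[n,r]$ Reed–Solomon code over $\mathbb F_q$, whose key has $r\log q<rb$ bits.

We turn to the converse. A *level-$j$ family* consists of $m$ distributions on words of length $g+j$, with disjoint supports and equal marginals on every $j$ coordinates. Suppose that, for $1\le j\le r$, every level-$j$ family has a coordinate taking at least $Q_j$ values. The law of this coordinate does not depend on the message. Conditioning on any one of its values and deleting the coordinate gives a level-$(j-1)$ family. By induction,
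$$|\mathfrak K|\ge|\operatorname{supp}\mu_1|\ge Q_1Q_2\cdots Q_r .\tag{3}$$

Consider a level-$j$ family in which each coordinate takes at most $Q$ values. Fix $j$ coordinates at values of positive probability. All messages remain possible, and the other $g$ coordinates distinguish them. Hence $Q^g\ge m$, and (3) proves part 1. In particular,
$$\log|\mathfrak K|\ge\max\{r,\ rL/g\}.\tag{4}$$

Next, put $N=g+j$ and identify the alphabets with $\mathbb Z_Q$. For $v\in\mathbb Z_Q^N$, let $S(v)=\sum_a|\hat\mu_a(v)|^2$, where the hat denotes the Fourier transform, and let $S=\sum_vS(v)$. The supports are disjoint, so Parseval's identity gives $\sum_v|\sum_a\hat\mu_a(v)|^2=S$. If $v$ has Hamming weight $|v|\le j$, then all $\hat\mu_a(v)$ coincide. Therefore
$$\sum_{|v|\le j}S(v)\le S/m .$$
For each coordinate $i$, Parseval's identity and $\mu_a\ge0$ give
$$\sum_{v:\,v_i=0}S(v)=Q^{N-1}\sum_a\sum_{y_{-i}}\Big(\sum_{y_i}\mu_a(y)\Big)^2\ge Q^{N-1}\sum_{a,y}\mu_a(y)^2=\frac SQ .$$
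Summing over $i$ and using $m\ge N$, we get
$$\frac{NS}Q\le\sum_v(N-|v|)S(v)\le\frac{NS}m+(g-1)S\le gS .$$
Thus $Q\ge1+j/g$. By (3) and concavity of the logarithm,
$$\log|\mathfrak K|\ge\sum_{j=1}^r\log(1+j/g)\ge\frac r2\log\frac ng .\tag{5}$$

For the last term of $\Phi$ we use the following result of [21] (see also [22]). If $U\subseteq\{0,1\}^N$ has at least $2^k$ elements, then the monomials of degree at most $t$, restricted to $U$, have rank at least $\sum_{i\le t}\binom ki$ over $\mathbb F_2$, and hence over $\mathbb R$.

Let $U$ be the union of the supports in $(*)$, with each word represented by the indicators of its symbols. Take $t=\lfloor r/2\rfloor\ge r/3$. If $p$ has degree at most $t$ and vanishes on $\operatorname{supp}\mu_1$, then $\mathbb Ep^2=0$, so $p$ vanishes on $U$. Since $|U|\ge m$,
$$|\mathfrak K|\ge|\operatorname{supp}\mu_1|\ge\binom{\lfloor L\rfloor}t .$$
For $L\ge r$ this gives $\log|\mathfrak K|\ge(r/3)\log(L/r)$. Together with (4) and (5), it proves $\kappa_u\gtrsim\Phi$. ∎

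**Remark 1.** In a scalar $\mathbb F_q$-linear code with a uniform key, the conditional distributions above are uniform on affine subspaces. A nonconstant coordinate then takes all $q$ values, so (3) gives $|\mathfrak K|\ge q^r$. This recovers the converse of [9].

### B. Arbitrary Key Case

We now allow the key to be nonuniform. Security and decoding remain perfect.

**Theorem 2.** *Suppose $r\le n/2$, and put*
$$D=\frac{r^2}n+\frac{L}{\log\big(2+nL/(r+L)^2\big)},\qquad\Psi=\frac{rL}n+\log L+B(r,D).$$
*On every network $\kappa\gtrsim\Psi$, and on every routable network $\kappa\lesssim\Psi$.*

*Proof:* Let $\rho(x)=nx/(r+x)^2$ and $\ell=\log(2+\rho(L))$, so that $D=r^2/n+L/\ell$. We have $1\le\ell\le\log n\le L$, and hence $1\le D\le r+L$. Since $x\rho(x)$ increases and $\rho(x)/x$ decreases,
$$\rho(x)\ge\rho(y)\min\{x/y,\ y/x\}.\tag{6}$$

We first prove achievability. Let $\alpha\ge16$ be a large absolute constant. If $n<2\alpha^2(r+L)$, then $\ell\lesssim1$ and
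$$D\gtrsim L+\frac{r^2}{r+L}\ge\frac{r+L}2 .$$
In this case $\Phi\lesssim\Psi$, and Theorem 1 applies.

Assume therefore that $n\ge2\alpha^2(r+L)$. Put $d=\lceil\alpha D\rceil\le2\alpha(r+L)$ and $\rho=\rho(d)$. We claim that
$$\rho\ge\alpha/4,\qquad d\log\rho\ge\alpha L/4 .\tag{7}$$
The first inequality follows from $\rho\ge\frac14\min\{nd/r^2,n/d\}$. The second is then clear if $d\ge\alpha L/4$. Otherwise (6) gives $\rho\ge4\rho(L)/(\alpha\ell)$, and so $\rho^2\ge(2^\ell-2)/\ell$. Together with $\rho\ge4$, this implies $\log\rho\ge\ell/4$, and (7) follows.

The encoder will write bits on a subset of the $n$ coordinates and leave the others blank. Usually the subset has only $d$ elements and itself identifies the message. Larger subsets, used rarely, make the marginals exactly equal.

We identify subsets of $[n]$ with their indicator vectors. For signed measures on subsets, $\nu\equiv\nu'$ means equal marginals on every $r$ coordinates, and $\|\nu\|$ is the $\ell_1$ norm. For a function $f$ on subsets, $\langle f\rangle$ is the measure giving $y$ the mass $f(y)/\binom n{|y|}$, and $\langle f\rangle_k$ is its part on sets of size $k$.

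**Construction:**

**1) Moving mass to larger sets.** Put
$$W=d+\lceil10(r+L)\rceil,\qquad\theta=\Big(\frac d{r+d}\Big)^2,\qquad w^+=w+\lfloor\theta(n-w)\rfloor\quad(w<W).$$
Then $W>40$, $W+r\le n/2$ and $\theta n=\rho d$. Hence $w^+\ge w+d$ and $d^+\ge\rho d/2$.

Let $U_k^z$ be the uniform distribution on the $k$-sets containing $z$. For $p$ of degree at most $r$, its mean under $U_k^z$ is a polynomial in $k$ of degree at most $r$, as one checks on monomials. Consequently, if numbers $c_k$, $k\ge|z|$, satisfy
$$\sum_kc_kP(k)=P(|z|)\quad\text{whenever }\deg P\le r,\tag{8}$$
then the unit mass at $z$ is equivalent to $\sum_kc_kU_k^z$.

We use the Coppersmith–Rivlin inequality [23], in the form of [20, Theorem 8]. A polynomial of degree at most $r\le N$ that is bounded by $1$ in absolute value at $0,1,\dots,N$ is bounded by $c_1\mathrm e^{c_2r^2/N}$ on $[0,N]$, where $c_1,c_2$ are absolute constants.

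Suppose $\deg P\le r$ and $|P|\le1$ at the integers of $[w^+,n]$. This interval has length at least $(1-\theta)n/2\ge r(r+d)/d$. The inequality above and the extremal property of Chebyshev polynomials [20, Theorem 9] give
$$|P(w)|\le c_1\mathrm e^{c_2rd/(r+d)}\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^r=c_1\mathrm e^{c_2rd/(r+d)}\Big(1+\frac{2d}r\Big)^r .$$
By $\ell_1$–$\ell_\infty$ duality, there are coefficients $c_{w,k}$, supported on $w^+\le k\le n$, that satisfy (8) for $|z|=w$ and
$$\sum_k|c_{w,k}|\le R,\qquad0\le\log R\lesssim r\log(1+d/r)\le2d .$$
The implied constant does not depend on $\alpha$.

**2) Coloring the small sets.** Let $\mathcal S=\{d\}\cup\{w:d^+\le w<W\}$, and put
$$J=\binom{d^+}d,\qquad\eta=\frac1{RW^3},\qquad\Gamma=3R^2W^8,\qquad\gamma=\frac\Gamma J .$$
For $w\in\mathcal S$ and $k\ge w^+$ we have $\binom kw\ge J$. This is clear for $w=d$, and otherwise $\binom kw\ge\binom{w+d}d\ge J$.

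Also $J\ge(\rho/2)^d$. Since $W\le m$, we have $\log(m\Gamma)\lesssim L+d$, with a constant independent of $\alpha$. By (7), we can therefore fix $\alpha$ so large that $m\gamma\le1$.

Color the sets with size in $\mathcal S$ independently. Each receives each color $a\in[m]$ with probability $\gamma$ and otherwise stays uncolored. For such a set, let $\xi_a(z)=1/\gamma$ if $z$ has color $a$, and $\xi_a(z)=0$ otherwise. For all other sets, let $\xi_a(z)=1$.

**3) Compensating for the coloring.** Define $f_a$ by induction on the size of the set. Let $f_a=0$ below size $d$ and $f_a=1$ at size $d$. For $|y|=k>d$, put
$$\Delta_{a,w}(y)=\binom kw^{-1}\sum_{z\subset y,\ |z|=w}(\xi_a(z)-1)f_a(z)\qquad(w\in\mathcal S,\ w^+\le k),$$
$$f_a(y)=\sum_{w\in\mathcal S,\ w^+\le k}\Big(\eta|c_{w,k}|-c_{w,k}\,\overline\Delta_{a,w}(y)\Big),$$
where the bar denotes clipping to $[-\eta,\eta]$. For $k>d$ we get $0\le f_a(y)\le2\eta RW\le1$.

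Let $\nu_a=\langle\xi_af_a\rangle\ge0$. Every set of size less than $W$ in its support has color $a$. Step 1 gives
$$\langle(\xi_a-1)f_a\rangle_w\equiv\sum_kc_{w,k}\langle\Delta_{a,w}\rangle_k\qquad(w\in\mathcal S).$$
Summing over $w$ and adding $\langle f_a\rangle$, we obtain $\nu_a\equiv\beta+\varepsilon_a$, where
$$\beta=\langle1\rangle_d+\eta\sum_{w,k}|c_{w,k}|\langle1\rangle_k,\qquad\varepsilon_a=\sum_{w,k}c_{w,k}\langle\Delta_{a,w}-\overline\Delta_{a,w}\rangle_k .$$
The measure $\beta$ does not depend on $a$, and $1\le\|\beta\|\le1+W^{-2}$.

**4) Choosing the coloring.** The values of $f_a$ at size $w$ depend only on the colors of smaller sets. Given those colors, $\gamma\binom kw\Delta_{a,w}(y)$ is a sum of independent centered variables bounded by $1$, with total variance at most $\gamma\binom kw$. Since $\gamma\binom kw\ge\Gamma$, Bernstein's inequality gives
$$\Pr\{|\Delta_{a,w}(y)|>\eta\}\le2\mathrm e^{-\eta^2\Gamma/3}=2\mathrm e^{-W^2}.$$
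Always $|\Delta_{a,w}|\le1/\gamma$, and $WR/\gamma\le J\le n^d$. Hence the expectation of $n^{r+1}\sum_a\|\varepsilon_a\|$ is at most
$$2m\,n^{d+r+1}\mathrm e^{-W^2}\le2m^W\mathrm e^{-W^2}\le2\mathrm e^{-0.9W^2}.$$
The mass of $\nu_a$ at size $d$ equals $1+\Delta_{a,d}([n])$. By Markov's inequality and a union bound, some coloring satisfies
$$n^{r+1}\sum_a\|\varepsilon_a\|\le W^{-2},\qquad\nu_a\{|y|=d\}\ge1-W^{-2}\ \text{ for all }a .$$
Fix this coloring.

**5) Removing the error.** For $|z|<W$, Lagrange interpolation at $W,\dots,W+r$ satisfies (8) with $\sum_k|c_k|\le n^{r+1}$. Thus $\varepsilon_a\equiv\varepsilon_a'$, where $\varepsilon_a'$ is supported on sets of size at least $W$ and $\sum_a\|\varepsilon_a'\|\le W^{-2}$. Put
$$\tau=\sum_a|\varepsilon_a'|,\qquad Z=\|\beta+\tau\|\le1+2W^{-2},\qquad\pi_a=(\nu_a+\tau-\varepsilon_a')/Z .$$
Then $\pi_a\ge0$ and $\pi_a\equiv(\beta+\tau)/Z$. So the $\pi_a$ are probability distributions with exactly equal marginals on every $r$ coordinates. Each has mass at least $1-3W^{-2}$ at size $d$.

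**6) Encoding.** Let $C_w$ be the binary code of length $w$ from (2), so that $\log|C_w|\le1+B(r,w)$. For $w\ge W$ we have $B(r,w)\le B(w/10,w)<w/2$, so $C_w$ has at least $m$ cosets.

To send $a$, draw $y$ from $\pi_a$ and leave the coordinates outside $y$ blank. On $y$, write a uniform word of $C_{|y|}$ if $|y|<W$, and a uniform word of its $a$th coset if $|y|\ge W$. This uses three symbols, and $q\ge4$.

The message is recovered from the color in the first case and from the coset in the second. On any $r$ coordinates, the law of the blanks does not depend on $a$, and given $y$ the visible bits are uniform. Hence the resulting laws $\mu_a$ satisfy $(*)$.

**7) The key.** The atoms of $\mu_a$ with $|y|=d$ all have the same probability $p_0$, where
$$1/p_0=Z\gamma\binom nd|C_d| .$$
By Carathéodory's theorem, the rest of $\mu_a$ can be replaced by a nonnegative measure on at most $(3n)^r$ of its atoms, without changing the marginals on any $r$ coordinates.

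For each $a$, arrange the atoms as consecutive subintervals of $[0,1)$, beginning with those for which $|y|=d$. Let $K$ be the cell of the common refinement of these $m$ partitions that contains an independent uniform point. Then $(a,K)$ determines a word with law $\mu_a$.

There are at most $1/p_0+m(3n)^r$ cells, and cells of length $p_0$ cover at least $1-3W^{-2}$ of the interval. Since $\log(m(3n)^r)\le W^2$,
$$H(K)\le1+\log\frac1{p_0}+\frac3{W^2}\log\Big(\frac1{p_0}+m(3n)^r\Big)\lesssim1+\log\frac1{p_0}.$$
Finally,
$$\binom nd\Big/J\le\Big(\frac{n-d+1}{d^+-d+1}\Big)^d\le\Big(\frac{n-d+1}{\theta(n-d)}\Big)^d\le\mathrm e\,(1+r/d)^{2d}.$$
Using $\log(r+d)\le B(r,d)$, we conclude that
$$H(K)\lesssim B(r,d)+\log W\lesssim B(r,D)+\log L .$$
This proves achievability.

We now prove the converse. Let $h=H(K)$. By (1), $h\ge rL/n$.

By Markov's inequality, the keys of probability at least $2^{-2h}$ have total probability at least $1/2$. Let $X$ be the set of words that these keys produce on the cut, over all messages. For $x\in X$, let $\mu(x)$ be its probability under its own message. Then
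$$|X|\ge m,\qquad\mu(x)\ge2^{-2h},\qquad\sum_{x\in X}\mu(x)\ge m/2 .$$
Suppose that for each $x\in X'\subseteq X$ we have a function $p_x\ge0$ of degree at most $r$ with $p_x(x)=1$. Then $\mu(x)\le\mathbb Ep_x$, and so
$$\sum_{x\in X'}\mu(x)\le\max_y\sum_{x\in X'}p_x(y).\tag{9}$$

A *cylinder* is the set of words with prescribed symbols on some coordinates. By (9), at most $2^{2h}$ pairwise disjoint cylinders, each fixing at most $r$ coordinates, can meet $X$. Until a set of coordinates distinguishes all words of $X$, some further coordinate increases the number of patterns. Since $|X|>r$, some $r$ coordinates show at least $r+1$ patterns. Therefore
$$2h\ge\log(r+1).\tag{10}$$

To continue, we need a lemma about the tree of prefixes of the words in $X$. Fix an integer $\lambda\ge1$, and let $\mathcal T_0$ be the set of all nodes. A *$j$-fork* is a node with at least two children in $\mathcal T_j$. Let $\mathcal T_{j+1}$ consist of the nodes at which some downward path containing $\lambda$ $j$-forks starts. These sets are nested and closed under taking ancestors. The *rank* of a node is the largest $j$ for which it lies in $\mathcal T_j$.

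**Lemma 1.** *Let $u$ be the rank of the root.*

1. *For $j\le u$, there are $(\lambda+1)^j$ disjoint cylinders meeting $X$, each fixing at most $\lambda j$ coordinates.*
2. *There are sets $I(x)\subseteq[n]$ with $|I(x)|<\lambda(u+1)$ and the following property. For every word $y$ and every $j$, at most $\binom{j+u}u$ words $x\in X$ are at Hamming distance $j$ from $y$ and agree with $y$ on $I(x)$.*
3. *If $\lambda=1$, then $x$ is determined by $I(x)$ and its symbols on $I(x)$.*

*Proof of Lemma 1:* Starting at a node of $\mathcal T_j$, take a path through $\lambda$ $(j-1)$-forks. At each of the first $\lambda-1$ forks choose a child in $\mathcal T_{j-1}$ off the path, and at the last fork choose two children in $\mathcal T_{j-1}$. For each chosen child, prescribe its symbols at the coordinates where the forks above it on this path branch. This gives $\lambda+1$ disjoint cylinders. Recursing below each chosen child proves part 1.

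Call a node of rank $j$ *open* if it is a $j$-fork. A path contains at most $\lambda-1$ open nodes of each rank. At every other internal node, designate a child of largest rank. Moving to an undesignated child there lowers the rank, so this happens at most $u$ times on a path.

Let $I(x)$ consist of the coordinates at which the path of $x$ leaves an open node or moves to an undesignated child. Then $|I(x)|\le(\lambda-1)(u+1)+u$. If $\lambda=1$, there are no open nodes, and part 3 follows.

Now suppose $x$ agrees with $y$ on $I(x)$, and reconstruct $x$ from left to right. Necessarily $x_i=y_i$, except at a node that is not open and whose designated symbol differs from $y_i$. There, $x$ takes either the designated symbol or $y_i$. The first choice occurs exactly $j$ times and the second at most $u$ times. Pad the record of choices at its end so that the second occurs exactly $u$ times. The padded record determines $x$, which proves part 2. ∎

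We complete the converse in three steps.

**Step 1: $h\gtrsim B(r,\min\{D,r\})$.** Let $c>0$ be a small absolute constant and $t=\lfloor c\min\{D,r\}\rfloor$. If $t=0$, then (10) suffices. Otherwise take $\lambda=\lfloor r/(4t)\rfloor$. If $u\ge t$, part 1 of the lemma gives
$$2h\ge t\log\frac r{4t}\gtrsim B(r,t)\gtrsim B(r,\min\{D,r\}).$$

It remains to exclude $u<t$. In that case $|I(x)|\le r/4$. Let $N=\lceil r/(10t)\rceil$, let $\mathrm{Ch}_N$ be the Chebyshev polynomial of degree $N$, and define
$$F(j)=\frac{n\big(1-\mathrm{Ch}_N(1-2j/n)\big)}{2N^2j},\qquad P(j)=F(j)^{5t}\prod_{i=1}^t\Big(1-\frac ji\Big)^2 .$$
Here $F$ is a polynomial of degree $N-1$, with $F(0)=1$ and
$$0\le F(j)\le\frac{100nt^2}{r^2j}\qquad(1\le j\le n).$$
Thus $\deg P\le r/2+2t\le3r/4$.

Let $p_x(y)=P(\operatorname{dist}(x,y))$ if $y$ agrees with $x$ on $I(x)$, and $p_x(y)=0$ otherwise. This function is nonnegative and has degree at most $r$. For $j>t$, both $\binom{j+t}t$ and $\binom{j-1}t$ are at most $(6j/t)^t$. By (9) and part 2 of the lemma,
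$$\frac m2\le1+\sum_{t<j\le n}\binom{j+t}t\binom{j-1}t^2F(j)^{5t}\le1+\Big(\frac{600nt}{r^2}\Big)^{5t}\sum_{j>t}\Big(\frac t{6j}\Big)^{2t}.$$
The last sum is at most $t\,36^{-t}\le1/36$. Since $m\ge4$,
$$L\le5t\log(600nt/r^2).\tag{11}$$

In particular $r^2/n<600t\le D/2$ when $c$ is small. Hence $D\le2L/\ell$ and $t\le2cL/\ell\le L$. By (6), we have $nt/r^2\le4\rho(t)\le4\cdot2^\ell L/t$. Substituting in (11) gives
$$1\le\frac{5t}L\Big(\ell+12+\log\frac Lt\Big)\le10c\Big(13+\log\frac1{2c}\Big).$$
This is false for small $c$.

**Step 2: $h\gtrsim B(r,D)$.** Take $\lambda=1$, and let $u$ again be the rank of the root. Starting at the root, descend successively to a $(u-1)$-fork, a $(u-2)$-fork, and so on, according to a fixed rule. At the $j$th fork, choose between two fixed children in $\mathcal T_{u-j}$ using a uniform sign $\sigma_j$. Extend the final node to a word $x\in X$ by a fixed rule. This produces $2^u$ distinct words.

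Let $\chi_j(y)=1$ if $y$ has the symbol of the positive child at the coordinate of the $j$th fork, and $\chi_j(y)=-1$ otherwise. For $1\le t\le\min\{u,r/2\}$, put
$$p_x(y)=\bigg(\binom ut^{-1}\sum_{I\subseteq[u],\ |I|=t}\ \prod_{j\in I}\sigma_j\chi_j(y)\bigg)^2 .$$
Then $p_x(x)=1$ and $p_x$ has degree at most $r$. The function $\chi_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. So for fixed $y$, the signs $\sigma_j\chi_j(y)$ are independent and uniform, and the average of $p_x(y)$ over $x$ is $\binom ut^{-1}$. By (9),
$$\binom ut\le2^{2h}\qquad(1\le t\le r/2).\tag{12}$$

Any $r$ coordinates show at most $2^{2h}$ patterns on $X$. Part 3 of the lemma therefore gives
$$m\le2^{2h\lceil u/r\rceil}\sum_{i\le u}\binom ni .\tag{13}$$

Taking $t=\lfloor r/2\rfloor$ in (12), we get $u\le r2^{6h/r}$. Put $v=r2^{10h/r}$. Then $2h\lceil u/r\rceil\le v$, so (13) yields
$$L\le v\big(\log(1+n/v)+3\big).$$
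If $v\ge L$, then $D\le2v$. Otherwise $r\le v<L$, so $\rho(L)\ge n/(4L)$ and $1+n/v\le4\cdot2^\ell L/v$. It follows that $L/v\le\ell+5+\log(L/v)$, and hence $L/\ell\lesssim v$. In both cases $D\lesssim v$.

If $D\le r$, Step 1 already proves the claim. If $D>r$, Step 1 gives $h\gtrsim r$, and
$$B(r,D)\le3r\log(1+D/r)\lesssim r+h\lesssim h .$$

**Step 3: $h\gtrsim\log L$.** Among the indicators $\mathbf1[y_i=b]$, choose $f_1,\dots,f_N$ that form a basis of their span on $X$. Write $\mathbf f=(f_1,\dots,f_N)^{\mathsf T}$. Choose $x_1,\dots,x_N\in X$ so that the integer matrix $\mathbf A$ with columns $\mathbf f(x_j)$ is nonsingular.

Let $\mathbf G=\mathbb E\,\mathbf f\mathbf f^{\mathsf T}$, which does not depend on the message because $r\ge2$. For each $j$ we have $\mathbf f(x_j)\mathbf f(x_j)^{\mathsf T}\preceq2^{2h}\mathbf G$. Hence $\mathbf G$ is positive definite, and the diagonal entries of $\mathbf A^{\mathsf T}\mathbf G^{-1}\mathbf A$ are at most $2^{2h}$. Hadamard's inequality gives
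$$1\le(\det\mathbf A)^2\le2^{2hN}\det\mathbf G .\tag{14}$$

Put $\delta=2^{-4h-3}$ and compute $\mathbf G$ under the first message. Write $\mathbf G=\mathbf G_0+\mathbf G_1$, where $\mathbf G_0$ is the contribution of the keys of probability at least $2^{-h/\delta}$. Then $\operatorname{rank}\mathbf G_0\le2^{h/\delta}$. By Markov's inequality $\operatorname{tr}\mathbf G_1\le\delta N$, and clearly $\operatorname{tr}\mathbf G\le N$.

Suppose $N\ge2^{1+h/\delta}$. Choose an orthonormal basis whose first $\lceil N/2\rceil$ vectors lie in the kernel of $\mathbf G_0$. In this basis, divide the first $\lceil N/2\rceil$ diagonal entries of $\mathbf G$ by $\delta$. The resulting diagonal entries sum to at most $2N$. The Hadamard and arithmetic–geometric mean inequalities then give $\det\mathbf G\le2^N\delta^{N/2}$, contradicting (14). Thus $\log N<1+h/\delta$.

The at most $N$ coordinates used by $f_1,\dots,f_N$ distinguish all words of $X$. The proofs of (12) and (13) therefore apply to the projection of $X$ on these coordinates. With $t=1$, they give
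$$L\le2^{2h}\big(\log(N+1)+2h\big).$$
By (10), the right side is $2^{O(h)}$, so $h\gtrsim\log L$.

Together with (1), Steps 2 and 3 give $h\gtrsim\Psi$. ∎

**Remark 2.** Take one sink, $\omega=1$, $n=r^3$ and $q\le2n$. Then $L=\Theta(\log r)$ and $D=\Theta(1)$. Scalar linear codes need $r\log q=\Theta(r\log r)$ key bits, and the bound (1) tends to zero. The theorems give $\kappa_u=\Theta(r)$ and $\kappa=\Theta(\log r)$. Thus a key whose entropy is a bounded number of symbols can protect the message against arbitrarily many wiretapped channels. The saving is in the expected number of coin tosses: by Theorem 1, the key must still have at least $2^r$ possible values.

The upper bounds extend to networks that are not routable.

**Proposition 1.** *On any network with $r\le n/(4|T|)$ and $q>\max\{|T|,\binom{|E|}r\}$,*
$$\Phi\lesssim\kappa_u\lesssim|T|\,\Phi,\qquad\Psi\lesssim\kappa\lesssim|T|\,\Psi .$$

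*Proof:* Only the upper bounds remain. Let $n'=\lfloor n/|T|\rfloor\ge n/(2|T|)\ge2r$, and join every sink to a new node by $n'$ parallel channels. A cut between $s$ and the new node either separates $s$ from a sink or contains all the new channels. In both cases it has at least $|T|n'$ channels. Menger's theorem gives $n'$ paths to each sink, all pairwise channel-disjoint. Hence any encoder of length $n'$ can be routed.

If $\omega\le n'-r$, use the constructions above with $n'$ in place of $n$. This increases $\Phi$ and $\Psi$ by a factor $O(|T|)$, since $\log(2+x/c)\ge c^{-1}\log(2+x)$ for $c\ge1$. If $\omega>n'-r\ge n/(4|T|)$, use the Cai–Yeung code over $\mathbb F_q$. Its key has $rL/\omega\le4|T|\,rL/n$ bits. ∎

## III. Conclusion

For $2\le r<n\le q$, we have determined the minimum key entropy of arbitrary secure codes on routable networks up to absolute constant factors. It is $\Theta(\Phi)$ for a uniform key at every feasible rate and security level, and $\Theta(\Psi)$ for an arbitrary key when $r\le n/2$. Both lower bounds hold on every network. Unlike the minimum for scalar linear codes, these minima depend on the message length and the cut capacity as well as on the security level.

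We have not determined the order of $\kappa$ for all $r>n/2$, or the exact dependence on the topology for networks that are not routable. The construction in Theorem 2 is probabilistic, and an efficient version remains to be found.
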